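# The Training Cost of Truthful LLM Fine-tuning: Tight Black-Box Bounds on Runs, Rounds and Welfare

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun et al. showed that affine maximizer payments make it truthful to fine-tune one language model for $n$ groups. Their mechanism trains $n+1$ models, and they asked for an impossibility theorem about cheaper implementations. We answer this question for KL regularization, max-normalized rewards and sufficiently long responses. Our model is black-box: each fine-tuning run is accurate to $\delta$ in KL divergence, and payments lie between $0$ and the maximum group size $\bar w$.

Let $\lambda$ be the regularization strength and $L=\bar w/(\lambda\log(1/\delta))$. Fix a small incentive error $\epsilon$, and let $n$ and $L$ be large with $\delta\le n^{-2}$. First, for $\Delta$ between $\epsilon$ and a small multiple of $n$, an $\epsilon$-truthful mechanism with welfare loss $\Delta\bar w$ needs $\Theta(\min\{n/(1+\Delta),L\})$ runs. The lower bound applies to every training rule. Second, the term $L$ is attained by training on a softmax of leave-one-out rewards. Reweighting the reward models cannot give this saving, and neither can $o(L)$ sequential rounds. Third, for near-optimal welfare and a stronger form of truthfulness, we find the leading constants. When $1\ll L\ll n$ and $\delta=n^{-\omega(1)}$, the frontier between $T$ expected runs and $R$ rounds tends to the line $T/n+R/L=1$ as $\epsilon\to0$.

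## 1 Introduction

A provider that fine-tunes one large language model (LLM) for several groups must ask them what they want. Sun, Chen, Wang, Chu, Chen and Deng [1] formalize this as the *RLHF Game*. Each group reports a reward model and a size, and the provider maximizes regularized social welfare. They show that groups typically gain from lying when the service is free. They also show that the affine maximizer payment is dominant-strategy incentive compatible (DSIC), individually rational (IR) and non-negative.

This payment is expensive to compute. The bill of group $i$ depends on the best model for the other groups, so the direct implementation trains $n$ models that nobody will use. Section 4.4 of [1] suggests two shortcuts, one giving up DSIC and the other non-negativity, and leaves an impossibility theorem for future work.

Uniqueness of the payment does not supply such a theorem, because the provider has several ways around it. Samples from one trained model carry information about other models. A run can optimize any function of the reported rewards, chosen after seeing earlier runs. The provider can also randomize, or switch to a slightly worse training rule that is cheaper to price.

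We study a black-box model that allows all of these. We assume KL regularization of strength $\lambda$, max-normalized rewards, long responses, training accuracy $\delta\le1/n$, and payments in $[0,\bar w]$. Write $T$ and $R$ for the expected numbers of runs and sequential rounds, $\Delta\bar w$ for the welfare loss, and $L=\bar w/(\lambda\log(1/\delta))$. Our results, for small fixed $\epsilon$ and large $L$, are as follows.

1. *We prove an impossibility theorem for all $\epsilon$-truthful mechanisms (Theorem 4.1).* If $1+\Delta$ is at most a small multiple of $n$, then $T=\Omega(n/(1+\Delta))$ or $R=\Omega(L)$. A provider that only reweights the reward models always needs $T=\Omega(n/(1+\Delta))$.

2. *We show that the $n$ extra runs can be avoided (Theorem 4.4).* For $\delta\le n^{-2}$ and large $n$, all affine maximizer payments can be estimated with $O(L)$ adaptive runs on non-linear rewards. Together with an adaptation of single-call mechanisms (Proposition 4.5), this matches the lower bound (Corollary 4.6).

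3. *We determine the leading constants (Theorem 4.2 and Corollary 4.7).* For strongly $\epsilon$-truthful mechanisms with $\Delta\le\epsilon$, the frontier is $T/n+R/L=1$, up to $O(\epsilon^{1/3})+o(1)$. This holds when $1\ll L\ll n$ and $\delta=n^{-\omega(1)}$.

One run suffices if incentives are ignored, so the lower bounds measure the cost of truthfulness alone.

**Related Work.** The closest results concern *single-call mechanisms*. Babaioff, Kleinberg and Slivkins [2] and Wilkens and Sivan [3] obtain truthfulness in expectation from one call to the allocation rule, by perturbing the bids and paying occasional large rebates. Wilkens and Sivan also prove optimal trade-offs within the class of single-call reductions. Our lower bound covers any number of adaptive calls and any training rule. Proposition 4.5 averages a single-call estimator, and its idea is theirs.

In communication complexity, payments can cost a factor $n$ more than the outcome [4], or even exponentially more [5]. Those bounds concern exact, deterministic implementation of specially built social choice functions. The link between Gibbs distributions and VCG payments appears in Huang and Kannan [6]. Comparing partition functions through a distribution that covers several targets is the idea of umbrella sampling [7], which our upper bound uses. Appendix A discusses further work.

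**Paper Organization.** Section 2 recalls the RLHF Game and Section 3 defines the computational model. Section 4 states the results and explains the arguments. Section 5 concludes, and Appendices B–D contain the proofs.

## 2 Preliminaries

**The RLHF Game.** As in [1], we fix a prompt and identify an LLM with a distribution $\pi$ on a finite set $X$ of responses. The initial model $\pi_0$ has full support. Group $i\in[n]$ has a size $w_i\in\{1,\dots,\bar w\}$ and a reward model $r_i:X\to[0,1]$ with $\max r_i=1$. Write $v(\pi;r)=\mathbb E_{x\sim\pi}r(x)$. When $\pi$ is delivered and group $i$ pays $p_i$, its utility is $w_iv(\pi;r_i)-p_i$. The affine social welfare is
$$\mathrm{ASW}(\pi)=\sum_i w_iv(\pi;r_i)-\lambda\,\mathrm{KL}(\pi\|\pi_0).$$

**Gibbs Models.** For a training reward $F:X\to\mathbb R$, let $Z_F=\sum_x\pi_0(x)e^{F(x)/\lambda}$ and $\pi_F=\pi_0e^{F/\lambda}/Z_F$. Every $\pi$ satisfies
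$$\mathbb E_\pi F-\lambda\,\mathrm{KL}(\pi\|\pi_0)=\lambda\log Z_F-\lambda\,\mathrm{KL}(\pi\|\pi_F).\tag{1}$$
Let $F^*=\sum_jw_jr_j$ and $F_{-i}=F^*-w_ir_i$, with partition functions $Z^*$ and $Z_{-i}$. The welfare maximizer is $\pi^*=\pi_{F^*}$. Put $\beta=\bar w/\lambda$. The affine maximizer payment is
$$p_i^{AFF}=w_iv(\pi^*;r_i)-\lambda y_i,\qquad y_i:=\log(Z^*/Z_{-i})\in[0,\beta].\tag{2}$$

## 3 Formulation of Black-Box Mechanisms

Throughout, $n\ge16$, $0<\epsilon\le1$ and $e^{-\beta}\le\delta\le1/n$. We set
$$L=\frac{\beta}{\log(1/\delta)},\qquad \Lambda=e^{n\beta/2}.$$

**Definition 3.1 (Run).** In a *run*, the provider submits a function $G:X\times[0,1]^n\to\mathbb R$ whose values lie in an interval of length $\lambda\Lambda$. This defines the training reward $F(x)=G(x,r_1(x),\dots,r_n(x))$. A *trainer* returns a model $\pi$ with $\mathrm{KL}(\pi\|\pi_F)\le\delta$. Its answer may depend on the reports, on $G$ and on fresh randomness. The run is a *reweighting* if $G(x,r)=\sum_ja_jr_j$ for real numbers $a_j$.

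By (1), the trainer optimizes the regularized objective to within $\lambda\delta$. All $n+1$ runs of [1] are reweightings.

**Definition 3.2 (Mechanism).** A *mechanism* is a randomized algorithm that knows $\pi_0$, the parameters and the reported sizes. It accesses the reported reward models in two ways.

- It submits runs in non-empty batches called *rounds*, and sees each returned distribution in full.
- Before, between and after the rounds, it evaluates $(r_1(x),\dots,r_n(x))$ at adaptively chosen responses, at most $\Lambda$ in total.

It outputs any model, together with payments in $[0,\bar w]$. All other computation is free. It has *$T$ runs*, *$R$ rounds* and *loss $\Delta$* if the expected number of runs, number of rounds and gap $\mathrm{ASW}(\pi^*)-\mathrm{ASW}(\pi)$ are at most $T$, $R$ and $\Delta\bar w$, respectively.

**Definition 3.3 (Truthfulness).** Fix the other groups' reports. Let $u$ and $u'$ be a group's realized utilities under truthful reporting and under a misreport. A mechanism is *$\epsilon$-truthful* if, in all such cases,
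$$\mathbb E[u'-u]\le\epsilon\bar w\quad\text{and}\quad\mathbb E[-u]\le\epsilon\bar w.$$
It is *strongly $\epsilon$-truthful* if the same bounds hold for the positive parts $(u'-u)_+$ and $(-u)_+$, under some coupling of the two executions.

All guarantees must hold for every $X$, initial model, profile and trainer. The first notion asks for approximate DSIC and IR in expectation. The second asks for them in most realizations. The two coincide when the outcome is deterministic, as in [1].

**Remark on the restrictions.** The payment range is automatic when payments are non-negative and IR holds in every realization. Some restriction is needed, in view of the single-call mechanisms of [2, 3]. The budget $\Lambda$ is generous: with order $e^{n\beta}$ evaluations, rejection sampling from $\pi_0$ produces a sample of $\pi^*$ without any training.

## 4 Training Cost in the RLHF Game

We first prove the lower bounds, then give two mechanisms, and finally combine the results.

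### 4.1 Necessity of Many Runs or Many Rounds

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following holds for $\epsilon\le1/100$, $L\ge C$ and $1+\Delta\le cn$. Every $\epsilon$-truthful mechanism with $T$ runs, $R$ rounds and loss $\Delta$ satisfies*
$$\frac{(1+\Delta)T}{n}+\frac RL\ge c.$$
*If all its runs are reweightings, then $(1+\Delta)T\ge cn$.*

For near-optimal welfare and strong truthfulness, the constant approaches $1$.

**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds for $L\ge C/\epsilon$. Every strongly $\epsilon$-truthful mechanism with $T$ runs, $R$ rounds and loss $\epsilon$ satisfies*
$$\frac Tn+\left(1+\frac{7\log(n/\epsilon)}{\log(1/\delta)}\right)\frac RL\ \ge\ 1-100\epsilon^{1/3}.$$
*If all its runs are reweightings, then $T\ge(1-100\epsilon^{1/3})n$.*

Both theorems hold already when all sizes are publicly equal to $\bar w$ and $\pi_0$ is uniform on any $X$ with $|X|\ge e^{3n\beta}$. Responses of $O(n\beta)$ tokens therefore suffice.

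The idea is to hide, for each group $i$, a random set $X_i$ of responses that would win if $i$ cared less. Truthfulness forces $i$ to pay a substantial amount when $X_i$ exists and almost nothing when it does not. So the provider must detect many of these sets.

A run can detect $X_i$ in two ways. The set may carry most of the optimal model's mass, which at most one of several disjoint sets can do. Or its mass may lie roughly between $\delta$ and $1/2$. We spread $\log|X_i|$ over a range of length about $\beta$, so the second case has probability about $1/L$. The key point is that this probability is paid once per *round*, and the number of runs in the round enters only logarithmically.

To handle loss $\Delta$, we combine $\Theta(1+\Delta)$ copies of the construction. To handle reweightings, we add responses disliked by pairs of groups. These take over whenever a linear reward tries to bring out two hidden sets of the same copy.

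### 4.2 Softmax Training

By (2), it suffices to estimate all the $y_i$. For a non-empty $A\subseteq[n]$, consider the reward
$$F_A=\lambda\log\sum_{i\in A}e^{F_{-i}/\lambda}.$$
Its optimal model is the mixture of the leave-one-out models $\pi_{F_{-i}}$, $i\in A$, with weights proportional to $e^{-y_i}$. A *probe* of $A$ trains on $F_A$ and estimates these weights from samples. It *resolves* each group whose estimated weight is large enough, returning an estimate $\hat y_i$. Set
$$\alpha=\frac{\epsilon}{20},\qquad g=\log\frac{\alpha^3}{36n\delta}.$$

**Lemma 4.3.** *Suppose $g\ge1$. Consider one run on $F^*$ and at most $n$ adaptively chosen probes, each using $\lceil\delta^{-1}\log(8n^2/\alpha)\rceil$ samples. Every probe resolves at least one group. With probability at least $1-\alpha$, all of the following hold.*

1. *Each returned estimate satisfies $|\hat y_i-y_i|\le4\alpha$.*
2. *A probe of $A$ resolves every $i\in A$ with $y_i\le\min_{j\in A}y_j+g$.*
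3. *For the model $\pi$ trained on $F^*$, each sample mean $\hat v_i$ of $r_i$ is within $\alpha$ of $v(\pi;r_i)$.*

Thus repeatedly probing the unresolved groups sweeps $[0,\beta]$ in steps of length $g$, however many groups there are. With fewer rounds, we sweep a random part of the interval in this way and cross the rest by probing small blocks in parallel.

**Theorem 4.4.** *Suppose $g\ge1$. There are strongly $\epsilon$-truthful mechanisms with loss $\delta/\beta\le\epsilon$ and each of the following costs.*

1. *At most $\min\{n,\lfloor\beta/g\rfloor+1\}+1$ runs in every execution.*
2. *For any $\rho\in[0,1]$ and integer $\ell\ge1$, at most $\rho\beta/g+2\ell+2$ rounds in every execution, and*
$$T\le(1-\rho+\epsilon)n+\rho\beta/g+2n/\ell+5.$$
3. *One round of $n+1$ reweighting runs.*

The third mechanism is that of [1], implemented with samples.

### 4.3 Approximate Welfare

The other way to save runs is to give up some welfare. In each run, every group's weight is lowered at random with probability $\Delta/n$. A run then helps to price about $\Delta$ groups. The provider delivers the uniform mixture of the trained models and averages a payment estimator of the kind used in [2, 3].

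**Proposition 4.5.** *Let $1\le\Delta\le n$ and $\delta\le(\epsilon/20)^2$. There is a strongly $\epsilon$-truthful mechanism with loss $\Delta$ that uses one round of $\lceil400n/(\Delta\epsilon^2)\rceil$ reweighting runs.*

### 4.4 Optimal Implementation

**Corollary 4.6.** *Fix $\epsilon\le1/100$. Let $n$ and $L$ be sufficiently large, $\delta\le n^{-2}$, and $\epsilon\le\Delta\le cn-1$. The least number of runs of an $\epsilon$-truthful mechanism with loss $\Delta$ is*
$$\Theta_\epsilon\!\left(\min\left\{\frac n{1+\Delta},\ L\right\}\right).$$
*It is $\Theta_\epsilon(n/(1+\Delta))$ for mechanisms restricted to reweightings, and also for mechanisms restricted to $cL/2$ rounds. The same holds for strong $\epsilon$-truthfulness.*

**Corollary 4.7.** *Fix $\epsilon$, and let $n\to\infty$ with $L\to\infty$, $L=o(n)$ and $\log(1/\delta)/\log n\to\infty$. Every strongly $\epsilon$-truthful mechanism with loss $\epsilon$ has*
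$$T/n+R/L\ge1-100\epsilon^{1/3}-o(1).$$
*For every $\rho\in[0,1]$, some such mechanism has $R\le(\rho+o(1))L$ and $T\le(1-\rho+\epsilon+o(1))n$.*

The mechanism of [1] lies at one end of this frontier and the softmax sweep at the other.

## 5 Conclusion and Future Work

In the black-box model and parameter ranges above, the $n+1$ runs of the affine maximizer mechanism are essentially necessary for a provider that wants near-optimal welfare and either trains in parallel or only reweights rewards. Sequential training on non-linear rewards reduces the count to order $\min\{n,L\}$. Any further saving in order requires a loss of welfare.

Two questions remain. One is the optimal dependence on $\epsilon$. The other is which quantity replaces $L$ for other $f$-divergences, where our mixture identity is unavailable.

## Limitation

The lower bounds are worst-case over reward models and $\delta$-accurate trainers. They use maximum normalization and long responses. They do not cover methods that inspect the weights of a reward model or the intermediate checkpoints of a run. Our mechanisms are approximately truthful. Softmax training also needs $\delta=O(\epsilon^3/n)$ and about $1/\delta$ samples per run. We report no experiments.

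## A Further Related Work

**Computing Payments.** The question of computing all VCG payments faster than by repeated optimization goes back to Nisan and Ronen [8]. Hershberger and Suri [9] achieved this for undirected shortest paths. Black-box impossibility theorems such as [10] concern converting an arbitrary allocation algorithm into a truthful one. Our oracle is a near-exact optimizer, so a conversion exists and the issue is its cost.

**Mechanisms for LLMs.** Soumalias et al. [11] avoid fine-tuning by choosing truthfully among sampled responses. Liu et al. [12] price generative advertising with budgeted counterfactual optimizations.

**Partition Functions and Adaptivity.** Recent work [13, 14] studies the samples and rounds needed to estimate a partition ratio along a temperature path. We count trained distributions, allow arbitrary tilts, and need $n$ ratios. Comparing an execution with one in which a hidden object is absent is a standard technique for parallel lower bounds; see [15].

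## B Omitted Proofs in Section 4.1

All groups have size $\bar w$, and we measure utilities and payments in units of $\bar w$. Both theorems are immediate if $T>n$, so we assume $T\le n$.

### B.1 The Hard Instances

The construction has three parameters: an integer $1\le m\le n/16$, a margin $0<\eta\le1/100$, and $\bar s\in\{2/5,\,1-\eta\}$. Put $k=\lfloor n/m\rfloor$ and $\kappa=\eta\delta/(48n^3)$. We assume
$$\beta\ge\max\{6\eta^{-1}\log n,\ 15\log(1/\kappa)\}.\tag{3}$$
Let $\pi_0$ be uniform on $X$, where $|X|\ge e^{3n\beta}$. Fix a response $\star$, which serves to normalize the rewards.

**Teams and modes.** Fix $m$ disjoint *teams* of $k$ groups each. Give each member $i$ an independent *level* $s_i$, uniform on $[4\eta,\bar s]$. Each group $j$ also has an *intensity* $t_j$, equal to $1$ unless stated otherwise. Independently for each team, choose one of three modes uniformly.

1. Nothing changes.
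2. A uniformly random member $i$ gets $t_i=s_i-\eta$.
3. A uniformly random member $i$ gets $t_i=\eta$, and its level is reset to $-\infty$.

**Labels.** A *label* is a set $P$ of team members that contains at most two from each team. Define
$$h(\emptyset)=0,\qquad h(\{i\})=s_i,\qquad h(\{i,j\})=1,$$
$$\mu_P=\exp\Big(\beta\Big(2m-n+\sum_{\text{teams }\Gamma}h(P\cap\Gamma)\Big)\Big).$$
Each $x\ne\star$ independently receives label $P$ with probability $\mu_P$, and is otherwise *blank*. A blank response is different from one with the empty label. There are at most $k^2\le e^\beta$ choices of $P\cap\Gamma$, so
$$\sum_P\mu_P\le e^{-\beta(n-4m)}\le e^{-3n\beta/4}.\tag{4}$$

**Rewards.** Set $r_j(\star)=1$. Set $r_j(x)=t_j$ if $x$ has a label not containing $j$, and $r_j(x)=0$ otherwise. These are max-normalized reward models, and they determine the labelling.

For $i\in\Gamma$, let $X_i$ be the set of responses whose label satisfies $P\cap\Gamma=\{i\}$. These sets are disjoint within a team. *Erasing* $i$ means making every response in $X_i$ blank. It has the same effect on the law of the labelling as setting $s_i=-\infty$.

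Call the labelling *regular* if, for every $P$, the fraction of responses labelled $P$ lies in $[\mu_P/2,2\mu_P]$. Each non-zero $\mu_P$ is at least $e^{-n\beta}$, and there are at most $2^n$ labels. By Chebyshev's inequality, regularity fails with probability at most $2^n\cdot32e^{-2n\beta}\le e^{-n\beta}$.

### B.2 Payments Must Detect the Hidden Sets

For $S\subseteq\Gamma$ with $|S|\le2$, define its *score* as $h(S)-\sum_{j\in S}t_j$. In modes 1 and 3, the empty set has score $0$ and all others have score at most $-\eta$. In mode 2, the set $\{i\}$ has score $\eta$ and all others have score at most $0$. So each team has a best set, which wins by at least $\eta$.

A response is *correct for $\Gamma$* if it has a label $P$ and $P\cap\Gamma$ is the best set. Let $f(x)$ be the number of teams for which $x$ is not correct.

**Lemma B.1.** *If a mechanism has loss $\Delta$, its output $\pi$ on the random instance satisfies $\mathbb E\,\mathbb E_\pi f\le2(\Delta+4/\beta)/\eta$.*

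*Proof.* Fix a regular instance and give $x$ the weight $\pi_0(x)e^{F^*(x)/\lambda}$. The total weight of label $P$ is within a factor $2$ of
$$\exp\Big(\beta\Big(2m-n+\sum_jt_j+\sum_\Gamma\mathrm{score}(P\cap\Gamma)\Big)\Big).$$
Let $V$ be this quantity for the best label. Then $Z^*\ge V/2$. Also $V\ge e^{\beta m}$, since $\sum_jt_j\ge n-m$. The blank responses together have weight at most $1$, and so does $\star$. By (3), $e^{-\beta\eta/2}\le n^{-3}$. Hence
$$Z^*\,\mathbb E_{\pi^*}e^{\beta\eta f/2}\le2V(1+k^2n^{-3})^m+2e^{\beta\eta m/2}\le5V\le10Z^*.$$
The variational inequality $\mathbb E_\pi\phi\le\mathrm{KL}(\pi\|\pi^*)+\log\mathbb E_{\pi^*}e^\phi$ gives
$$\tfrac12\beta\eta\,\mathbb E_\pi f\le\mathrm{KL}(\pi\|\pi^*)+3.$$
By (1), the expected divergence is at most $\beta\Delta$. Irregular instances add at most $me^{-n\beta}\le1/\beta$ to $\mathbb E\,\mathbb E_\pi f$. ∎

Now fix a trainer. Choose a team $\Gamma$ and a member $i\in\Gamma$ uniformly. Draw the instance with $\Gamma$ in mode 1 and the other teams in random modes. Call this the *full* instance, and call the result of erasing $i$ the *erased* instance.

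Execute the mechanism on both instances, with the same coins for the mechanism and for the trainer. Let $d$ be the probability that it receives different answers in the two executions. Put
$$\zeta=\frac{6(\Delta+4/\beta)}{\eta m}.$$

**Lemma B.2.** *An $\epsilon$-truthful mechanism with loss $\Delta$ has $d\ge\bar s/2-2\zeta-3\epsilon$. A strongly $\epsilon$-truthful one has $d\ge1-(2\zeta+3\epsilon)/\eta$.*

*Proof.* Lowering $t_i$ to $s_i-\eta$ in the full instance puts $\Gamma$ in mode 2. Lowering $t_i$ to $\eta$ in the erased instance puts $\Gamma$ in mode 3. Each change alters only the report of group $i$.

Let $e_a$ be the mass that the model delivered in mode $a$ gives to responses not correct for $\Gamma$. The modes are equally likely and $\Gamma$ is uniform, so Lemma B.1 gives $\mathbb E[e_1+e_2+e_3]\le\zeta$. Let $p$ and $p'$ be the payments of $i$ in the full and erased instances.

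Suppose first that the truth is mode 2. Truthful reporting gives $i$ utility at most $e_2$, since its reward is zero on correct responses and its payment is non-negative. Reporting intensity $1$ gives at least $s_i-\eta-e_1-p$. If $I$ is the realized gain from this misreport, then
$$p\ge s_i-\eta-e_1-e_2-I.\tag{5}$$

Next, let $p_3$ be the payment of $i$ in mode 3, and let $J$ be minus its truthful utility there. Its value is at most $\eta+e_3$, so $p_3\le\eta+e_3+J$.

Finally, suppose that the truth is the erased instance. Truthful reporting gives at most $1-p'$, and reporting intensity $\eta$ gives at least $1-e_3-p_3$. If $I'$ is the realized gain, then
$$p'\le\eta+2e_3+J+I'.\tag{6}$$

Under $\epsilon$-truthfulness, each of $I,I',J$ has expectation at most $\epsilon$. Payments lie in $[0,1]$ and agree when the executions agree, so $d\ge\mathbb Ep-\mathbb Ep'$. Since $\mathbb Es_i=\bar s/2+2\eta$, the first claim follows from (5) and (6).

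Under strong truthfulness, the positive parts of $I,I',J$ have expectation at most $\epsilon$. Since $s_i\ge4\eta$, Markov's inequality gives
$$\Pr(p\le2\eta)+\Pr(p'>2\eta)\le(2\zeta+3\epsilon)/\eta.$$
This concerns only the marginal laws of $p$ and $p'$, so the couplings in Definition 3.3 do not matter. Outside these two events, $p\ne p'$. ∎

### B.3 A Trainer That Hides Light Sets

Given $G$ and a profile of the above form, define
$$\omega(x)=\pi_0(x)e^{G(x,r(x))/\lambda},\qquad\omega_0(x)=\pi_0(x)e^{G(x,0)/\lambda},\qquad Z=\omega(X).$$
Thus $\omega_0(x)$ is the weight that $x$ would have if it were blank. For each team member $j$, put
$$W_j=\omega(X_j),\qquad H_j=\omega_0(X_j),\qquad D_j=W_j+\Lambda H_j.$$
The trainer draws a fresh $\theta$ uniformly from $[\delta/(4n),\delta/(2n)]$. For this run only, it erases every $j$ with $D_j\le\theta Z$. It returns the exact optimum for the resulting profile. On profiles of any other form, it returns the exact optimum.

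**Lemma B.3.** *This trainer is $\delta$-accurate.*

*Proof.* Let $\hat\omega$, $\hat Z$ and $\hat\pi$ be the weights, their sum and the optimum after erasure. With sums taken over the erased groups, $\sum D_j\le\delta Z/2$ and $\hat Z\ge Z-\sum W_j\ge Z/2$. Moreover, $\log(\hat\omega/\omega)$ is at most $\Lambda$ on erased responses and zero elsewhere. Therefore
$$\mathrm{KL}(\hat\pi\|\pi_F)=\mathbb E_{\hat\pi}\log\frac{\hat\omega}{\omega}+\log\frac Z{\hat Z}\le\frac{\Lambda\sum H_j+\sum W_j}{\hat Z}\le\delta.\qquad∎$$

The next lemma says that a random sum crosses a multiplicative window quickly as its sampling rate grows. It lets us handle training rewards that depend arbitrarily on $x$.

**Lemma B.4.** *Fix finitely many numbers $a_{x,P},c_P\ge0$. Let $Y=\sum_xY_x$, where the $Y_x$ are independent, and $Y_x$ takes the value $a_{x,P}$ with probability $zc_P$ and is zero otherwise. If $0<\kappa<M$, then, integrating over those $z>0$ with $z\sum_Pc_P\le1$,*
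$$\int\Pr\nolimits_z(\kappa<Y\le M)\,\frac{dz}z\le\log\frac M\kappa+3.$$

*Proof.* Let $A=\sum_{x,P}c_P\min\{a_{x,P}/\kappa,1\}$. We may assume $A>0$. Subadditivity gives
$$\Pr(Y>\kappa)\le\mathbb E\min\{Y/\kappa,1\}\le zA.$$
Also $1-e^{-a/M}\ge\frac12\min\{a/M,1\}\ge\frac\kappa{2M}\min\{a/\kappa,1\}$. By independence,
$$\Pr(Y\le M)\le e\,\mathbb Ee^{-Y/M}\le\exp\big(1-zA\kappa/(2M)\big).$$
The ranges $zA\le1$, $1\le zA\le2M/\kappa$ and $zA\ge2M/\kappa$ therefore contribute at most $1$, $\log(2M/\kappa)$ and $1$. ∎

**Lemma B.5.** *Let $g_+=\log(n/\kappa)+3$. Against the trainer above, every mechanism with $T\le n$ runs and $R$ rounds has*
$$d\le\frac Tk+\frac{Rg_++1}{\beta(\bar s-4\eta)}+\eta.$$
*If $\bar s=2/5$ and all runs are reweightings, then $d\le T/k+2\eta$.*

*Proof.* Fix $\Gamma$ and $i\in\Gamma$. Condition on the modes, the levels other than $s_i$, the erased labelling and all coins. This determines the erased execution. The level $s_i$ is still uniform, because the law of the erased labelling does not involve it.

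Given also $s_i$, the blank responses of the erased instance receive their full labels independently. Each receives a label $P$ with $P\cap\Gamma=\{i\}$ with probability
$$\frac{\mu_P}{1-\sum_{P':\,P'\cap\Gamma\ne\{i\}}\mu_{P'}}=e^{\beta s_i}c_P,$$
where $c_P$ does not depend on $s_i$. By (4), each joins $X_i$ with probability at most $2e^{-3n\beta/4}$.

For each run of the *erased execution*, let $Z',D_j'$ denote the quantities computed on the erased instance. Let $Z,W_j,H_j,D_j$ denote those computed for the same $G$ on the full instance.

**Step 1: three unlikely events.** Consider the following events about the erased execution.

- (a) It evaluates a response in $X_i$.
- (b) Some run has $\Lambda H_i>\kappa Z'$.
- (c) Some run has $|D_j'/Z'-\theta|\le3\kappa$ for some $j$.

For each run, the conditional expectation of $H_i$ is at most $2e^{-3n\beta/4}Z'$. By Markov's inequality and (3), the probability of (a) or (b) is at most
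$$(\Lambda+T\Lambda/\kappa)\cdot2e^{-3n\beta/4}\le4n\kappa^{-1}e^{-n\beta/4}\le\eta/2.$$
Each run's $\theta$ is independent of that run's $D_j'/Z'$. So the unconditional probability of (c) is at most $Tn\cdot6\kappa\cdot4n/\delta\le\eta/2$. Assume from now on that none of the three events occurs.

**Step 2: the first difference.** Say that a run *exposes* $i$ if $W_i>\kappa Z'$. For a run that does not,
$$|Z-Z'|=|W_i-H_i|\le\kappa Z',\qquad0\le D_j-D_j'\le D_i\le2\kappa Z'\quad\text{for all }j.$$
Thus $D_j-\theta Z$ and $D_j'-\theta Z'$ differ by at most $3\kappa Z'$. Since (c) fails, they have the same sign. The trainer therefore erases the same groups on both instances. These include $i$, as $D_i'=0$. Hence it returns exactly the same distribution.

Evaluations also agree, because (a) fails. So the executions can differ only if some run exposes $i$. In that case they agree until the first round containing such a run, and *both executions submit all the runs of that round*.

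**Step 3: arbitrary runs.** For a round of the erased execution with $M$ runs, let $Y$ be the sum of $W_i/Z'$ over these runs. Under our conditioning, $Y$ has the form in Lemma B.4 with $z=e^{\beta s_i}$. Since $\log z$ is uniform on an interval of length $\beta(\bar s-4\eta)$,
$$\Pr(\kappa<Y\le M)\le\frac{\log(M/\kappa)+3}{\beta(\bar s-4\eta)}\le\frac{g_++M/n}{\beta(\bar s-4\eta)}.$$
Sum over the rounds and take expectations. Some round has $\kappa<Y\le M$ with probability at most $(Rg_++1)/(\beta(\bar s-4\eta))$.

Suppose that no round does and that the executions differ. The first exposing round has $Y>\kappa$, and hence $Y>M$. So one of its runs has $W_i>Z'$. This run also occurs in the full execution, where
$$\pi_F(X_i)=\frac{W_i}{Z}\ge\frac{W_i}{Z'+W_i}>\frac12.$$
The full execution does not depend on the choice of $i\in\Gamma$. Each of its runs has this property for at most one $i\in\Gamma$, because the sets $X_i$ are disjoint. Averaged over $i$, this case has probability at most $T/k$. This proves the first bound.

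**Step 4: reweightings.** By Step 2, if the executions differ, some run of the full execution has $\pi_F(X_i)>\kappa/2$. We show that, on a regular instance, each run has this property for at most one $i\in\Gamma$.

For $F=\sum_ja_jr_j$, put $u(S)=\exp(\beta h(S)-\sum_{j\in S}a_jt_j/\lambda)$. Up to the factor $2$ from regularity, the weight of a label is a product over teams. Let $\sigma(S)$ be the $\pi_F$-mass of the labelled responses with $P\cap\Gamma=S$. Then $\sigma(S)$ is within a factor $2$ of $Bu(S)$, for some $B$ independent of $S$. For distinct $i,j\in\Gamma$,
$$u(\{i\})u(\{j\})=e^{\beta(s_i+s_j-1)}u(\emptyset)u(\{i,j\}).$$
Since $s_i,s_j\le2/5$, condition (3) gives
$$\pi_F(X_i)\pi_F(X_j)\le16e^{-\beta/5}\sigma(\emptyset)\sigma(\{i,j\})\le4\kappa^3\le\kappa^2/4.$$
So the two masses cannot both exceed $\kappa/2$. Averaging over $i$ gives $d\le T/k+\eta+e^{-n\beta}\le T/k+2\eta$. ∎

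### B.4 Proofs of the Theorems

*Proof of Theorem 4.1.* Take $\eta=1/100$, $\bar s=2/5$ and $m=\lceil30000(1+\Delta)\rceil$. For small $c$ we have $m\le n/16$. Since $\delta\le1/n$, both $\log n$ and $g_+$ are $O(\log(1/\delta))$. So (3) holds for large $C$.

We have $\zeta\le0.02$, and Lemma B.2 gives $d\ge0.13$. Lemma B.5 then yields
$$\frac Tk+\frac{Rg_+}{0.36\beta}\ge0.11,$$
and $T/k\ge0.11$ for reweightings. It remains to note that $k\ge n/(2m)$ and $g_+/\beta=O(1/L)$. ∎

*Proof of Theorem 4.2.* Put $\eta=\epsilon^{1/3}$. The claims are trivial unless $\eta\le1/100$. Take $m=1$, so that $k=n$. For large $C$, the hypothesis $\beta\ge(C/\epsilon)\log(1/\delta)$ implies both (3) and $\beta\ge4/\epsilon$. Hence $\zeta\le12\eta^2$, and Lemma B.2 gives $d\ge1-25\eta$ for either value of $\bar s$.

With $\bar s=1-\eta$, Lemma B.5 gives
$$\frac Tn+\frac{Rg_+}\beta\ge(1-26\eta)(1-5\eta)-\frac1\beta\ge1-32\eta.$$
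Moreover, $g_+=\log(48n^4/(\eta\delta))+3\le\log(1/\delta)+7\log(n/\epsilon)$. With $\bar s=2/5$, the lemma gives $T/n\ge1-27\eta$ for reweightings. ∎

## C Omitted Proofs in Section 4.2

*Proof of Lemma 4.3.* Let $\pi$ be the answer to a run on $F$, and draw $N=\lceil\delta^{-1}\log(8n^2/\alpha)\rceil$ independent samples from it. KL divergence dominates squared Hellinger distance, so
$$\sum_x\big(\sqrt{\pi(x)}-\sqrt{\pi_F(x)}\big)^2\le\delta.\tag{7}$$

**Partition functions.** From the first sample $x$, estimate $\log Z_F$ by
$$\frac{F(x)}\lambda-\log\frac{\pi(x)}{\pi_0(x)}=\log Z_F-\log\frac{\pi(x)}{\pi_F(x)}.$$
An error above $\alpha$ implies $|1-\sqrt{\pi_F(x)/\pi(x)}|\ge\alpha/3$. By (7), this has probability at most $9\delta/\alpha^2$.

**Means.** Let $\phi:X\to[0,1]$ have mean $\mu=\mathbb E_\pi\phi$ and sample mean $\hat\phi$. Hoeffding's inequality [16] bounds the probability that $\hat\phi$ deviates from $\mu$ as far as a given value $a$, on that side, by $e^{-N\mathrm{kl}(a\|\mu)}$. Here $\mathrm{kl}$ is the Bernoulli divergence, and $\mathrm{kl}(a\|\mu)\ge(\sqrt a-\sqrt\mu)^2$. So, except with probability $2e^{-N\delta}$,
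$$\Big|\sqrt{\hat\phi}-\sqrt{\mathbb E_\pi\phi}\Big|\le\sqrt\delta,\qquad\Big|\sqrt{\hat\phi}-\sqrt{\mathbb E_{\pi_F}\phi}\Big|\le2\sqrt\delta.\tag{8}$$
The second bound follows from the first by (7) and the triangle inequality for the vectors $\sqrt{\pi\phi}$ and $\sqrt{\pi_F\phi}$.

Each run estimates one partition function and at most $n$ means. Since $\delta\le\alpha^3/(36n)$, the total failure probability is at most
$$(n+1)\big(9\delta/\alpha^2+2ne^{-N\delta}\big)\le\alpha.$$
Applying (8) to $\phi=r_i$ in the run on $F^*$ gives $|\hat v_i-v(\pi;r_i)|\le2\sqrt\delta\le\alpha$. This is claim 3.

**Probes.** For $i\in A$, let
$$\phi_i=\frac{e^{F_{-i}/\lambda}}{\sum_{j\in A}e^{F_{-j}/\lambda}},\qquad q_i=\mathbb E_{\pi_{F_A}}\phi_i=\frac{Z_{-i}}{Z_{F_A}}=\frac{e^{-y_i}}{\sum_{j\in A}e^{-y_j}}.$$
Resolve $i$ if $\hat\phi_i\ge16\delta/\alpha^2$. The $\hat\phi_i$ sum to $1$ and this threshold is below $1/n$, so some group is always resolved.

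For a resolved group, (8) gives $|\sqrt{q_i/\hat\phi_i}-1|\le\alpha/2$, and hence $|\log(q_i/\hat\phi_i)|\le2\alpha$. Define $\hat y_i$ by substituting the three estimates in
$$y_i=\log Z^*-\log Z_{F_A}-\log q_i.$$
The error is at most $4\alpha$, which is claim 1.

If $y_i\le\min_{j\in A}y_j+g$, then $q_i\ge e^{-g}/n\ge36\delta/\alpha^2$. By (8), $\sqrt{\hat\phi_i}\ge(6/\alpha-2)\sqrt\delta\ge4\sqrt\delta/\alpha$. This is claim 2.

The training rewards have range at most $n\bar w\le\lambda\Lambda$. The number of evaluations is at most $(n+1)N\le\delta^{-4}\le\Lambda$. So the procedure is allowed by Section 3. ∎

*Proof of Theorem 4.4.* Each mechanism trains on $F^*$ in its first round and delivers the resulting model $\pi$. By (1), the welfare gap is at most $\lambda\delta$. Probes contain only unresolved groups, so there are never more than $n$ of them. Call the event in Lemma 4.3 *success*. We give three schedules, each of which resolves every group on success, and then define the payments.

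**Schedules 1 and 3.** For schedule 1, probe the set of all unresolved groups, up to $\lfloor\beta/g\rfloor+1$ times. On success, every group still unresolved after $j\ge1$ probes has $y_i>jg$. Since $y_i\le\beta$, none remains at the end. For schedule 3, probe all singletons in one round. These runs are reweightings because $F_{\{i\}}=F_{-i}$.

**Schedule 2.** Identify $0$ with $\beta$, and choose an arc of length $\rho\beta$ with a uniformly random starting point. Its endpoints cut $[0,\beta]$ into at most three intervals. At most two lie inside the arc and at most two lie outside.

Process these intervals from left to right. On success we maintain the following invariant. All unresolved groups have $y_i\ge y^-$ when the interval $[y^-,y^+]$ begins, and $y_i>y^+$ when it ends.

- *Inside the arc*, probe all unresolved groups up to $\lfloor(y^+-y^-)/g\rfloor+1$ times. Claim 2 of the lemma gives the invariant.
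- *Outside the arc*, split the unresolved groups into at most $\lceil n/\ell\rceil$ blocks of size at most $\ell$. In each round, probe the unresolved part of every active block. A block stops when it is exhausted, or when all estimates from its latest probe are at least $y^+$. In the latter case, claims 1 and 2 show that its remaining groups have $y_i>y^+-4\alpha+g>y^+$.

An outside interval takes at most $\ell$ rounds, since every probe resolves a group. The total is therefore at most $\rho\beta/g+2+2\ell$ rounds.

On success, each block probe other than the block's last resolves a group with $y_i\in[y^-,y^++4\alpha]$. A fixed $y_i$ lies in such an enlarged outside interval with probability at most $1-\rho+4\alpha/\beta$. Failure adds at most $\alpha(n+1)$ expected runs. Hence
$$T\le1+(\rho\beta/g+2)+2\lceil n/\ell\rceil+(1-\rho+4\alpha)n+\alpha(n+1),$$
which implies the stated bound.

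**Payments.** Charge a resolved group $w_i\hat v_i-\lambda\hat y_i$, clipped to $[0,\bar w]$. Charge any unresolved group $0$. We compare this with the ideal payment $p_i^\circ=w_iv(\pi;r_i)-\lambda y_i$. By (1),
$$\lambda\log Z^*\le\mathrm{ASW}(\pi)+\lambda\delta,\qquad\mathrm{ASW}(\pi)-w_iv(\pi;r_i)\le\lambda\log Z_{-i}.\tag{9}$$
It follows that $-\lambda\delta\le p_i^\circ\le\bar w$. On success, $|p_i-p_i^\circ|\le\alpha\bar w+4\alpha\lambda+\lambda\delta\le6\alpha\bar w$. Including failure, $\mathbb E|p_i-p_i^\circ|\le8\alpha\bar w$.

With ideal payments, the truthful utility is exactly $\lambda y_i\ge0$. Suppose instead that $i$ reports $(\tilde r_i,\tilde w_i)$, producing the model $\tilde\pi$ and the partition function $\tilde Z^*$. Apply the first inequality of (9) to the misreported profile. The utility is then
$$w_iv(\tilde\pi;r_i)-\tilde w_iv(\tilde\pi;\tilde r_i)+\lambda\log\frac{\tilde Z^*}{Z_{-i}}\le\mathrm{ASW}(\tilde\pi)+\lambda\delta-\lambda\log Z_{-i}\le\lambda y_i+\lambda\delta,$$
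where ASW uses the true type of $i$. With the actual payments, under any coupling, we obtain $\mathbb E(u'-u)_+\le17\alpha\bar w$ and $\mathbb E(-u)_+\le8\alpha\bar w$. Both are at most $\epsilon\bar w$. ∎

## D Omitted Proofs in Sections 4.3 and 4.4

*Proof of Proposition 4.5.* Let $\gamma=\Delta/n$, $\alpha=\epsilon/20$ and $T=\lceil1/(\gamma\alpha^2)\rceil$. Draw $a\in(0,1]^n$ with independent coordinates. Each $a_i$ equals $1$ with probability $1-\gamma$ and is otherwise uniform on $(0,1)$. Let $\pi_a$ and $\Phi(a)$ be the optimizer and the optimal regularized value for the reward $\sum_ja_jw_jr_j$.

**An ideal mechanism.** For fixed $a$, deliver $\pi_a$ and charge the weighted VCG payment
$$p_i(a)=w_iv(\pi_a;r_i)-\frac{\Phi(a)-\Phi(0,a_{-i})}{a_i}.$$
Under any report, $a_i$ times the utility of $i$ equals the true $a$-weighted objective at the outcome, minus $\Phi(0,a_{-i})$. So this mechanism is DSIC. The function $\Phi$ is convex, with $\partial_i\Phi(a)=w_iv(\pi_a;r_i)\ge0$. This gives IR and $p_i(a)\in[0,\bar w]$. All three properties survive averaging over $a$.

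For $0<t<1$, let
$$K(t)=\mathbb E[\mathbf 1\{a_i>t\}/a_i]=1-\gamma+\gamma\log(1/t).$$
Put $\chi(t)=1-K(t)/\gamma$ for $t<1$, and $\chi(1)=1$. Write $\Phi(a)-\Phi(0,a_{-i})$ as an integral of $\partial_i\Phi$. Exchanging the integrals gives
$$\mathbb E\,p_i(a)=\mathbb E\big[w_iv(\pi_a;r_i)\chi(a_i)\big].$$
Since $\int_0^1K=1$ and $\int_0^1K^2=1+\gamma^2$, we have $\mathbb E|\chi(a_i)|\le2$ and $\mathbb E\chi(a_i)^2\le3/\gamma$.

**The actual mechanism.** Make $T$ runs with independent copies of $a$, and draw one response $x$ from each returned model. Deliver the uniform mixture of the models. Charge $i$ the average of $w_ir_i(x)\chi(a_i)$, clipped to $[0,\bar w]$. This uses $T\le2n/\delta\le\Lambda$ evaluations.

By Pinsker's inequality, each returned model is within $\sqrt\delta\le\alpha$ of $\pi_a$ in total variation. Before clipping, the payment therefore has bias at most $2\alpha\bar w$ and standard deviation at most $\bar w\sqrt{3/(\gamma T)}\le2\alpha\bar w$. Clipping cannot increase its distance from $\mathbb Ep_i(a)$. Similarly, any type's value for the mixture is within $2\alpha\bar w$ of its ideal expected value, in mean absolute error.

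So under every report, the realized utility is within $6\alpha\bar w$ of the ideal expected utility, in mean absolute error. Since $12\alpha\le\epsilon$, the mechanism is strongly $\epsilon$-truthful.

Finally, a model $\pi$ returned for the weights $a$ satisfies
$$\mathrm{ASW}(\pi)\ge\Phi(a)-\lambda\delta\ge\mathrm{ASW}(\pi^*)-\bar w\sum_j(1-a_j)-\lambda\delta.$$
ASW is concave, so the mixture has loss at most $\gamma n/2+\delta/\beta\le\Delta$. ∎

*Proof of Corollary 4.6.* Every round contains a run, so we may take $R\le T$. Theorem 4.1 then gives $T\ge\frac c2\min\{n/(1+\Delta),L\}$. It also gives both restricted lower bounds.

For large $n$, the condition $\delta\le n^{-2}$ implies $g\ge\frac13\log(1/\delta)$. So Theorem 4.4(1) uses $O(L)$ runs. One round of $O_\epsilon(n/(1+\Delta))$ reweightings is provided by Theorem 4.4(3) when $\Delta<1$, and by Proposition 4.5 otherwise. All these mechanisms are strongly $\epsilon$-truthful. ∎

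*Proof of Corollary 4.7.* The lower bound is Theorem 4.2, since $\log(n/\epsilon)=o(\log(1/\delta))$. The same condition gives $\beta/g=(1+o(1))L$. Apply Theorem 4.4(2) with $\ell=\lceil\sqrt L\rceil$, and use $L\to\infty$ and $L=o(n)$. ∎
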